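\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\tinv}[1]{{\textstyle\frac{1}{#1}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the gaps between the $\ell_1/\ell_1$ recovery conditions, the
restricted isometry property and instance optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L. Jacques proved that an $\ell_1/\ell_1$ solver is instance optimal under two
conditions that replace the restricted isometry property (RIP). This note asks
whether, up to a linear processing of the measurements, these conditions are
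equivalent to the RIP, or to instance optimality itself. Both equivalences
fail, and we determine by how much. Every $M\times N$ matrix that is
$\ell_2-\ell_1$ instance optimal at order $K$ with constant $A$ can be
preconditioned to have distortion at most $1+A\sqrt{\min(kM,N)/K}$ on
$k$-sparse vectors, for $k\leq K$. When $A^2k/K$ is small, the leading factor
improves to $\sqrt{2/\pi}$. This is asymptotically exact, and it is attained by
matrices that satisfy the two conditions. Other instance optimal matrices
attain the same order even when the distortion is measured in $\ell_1$.
\end{abstract}

\paragraph*{Conventions:} Bold letters are vectors or matrices, $(\cdot)^*$ is
the transpose and $[N]=\{1,\dots,N\}$. The canonical basis is $(\bs e_j)$, and
$\bs y_J$ is the restriction of $\bs y$ to the index set $J$. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm HS}$ for the
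Hilbert--Schmidt norm, $\preceq$ for the positive semidefinite order and
$(\cdot)^\dagger$ for the pseudoinverse. The vectors of $\Rbb^N$ with at most
$K$ nonzero entries form the set $\Sigma_K$, and those of unit norm form
$\Sigma_K^*$. A best $K$-term approximation of $\bs x$ is $\bs x_K$, and
$e_K(\bs x)=\|\bs x-\bs x_K\|_1/\sqrt K$. Signs are taken entrywise, with
$\sign 0=-1$. A Gaussian vector or matrix has independent $\cl N(0,1)$ entries.
The letters $C,C_0,C_1,c$ denote positive absolute constants. Throughout,
$$
\nu_0=\sqrt{2/\pi},\qquad \Lambda_k=\sqrt{\min(kM,N)/K}.
$$

\section{Introduction}

Suppose that $\bs x\in\Rbb^N$ is measured as $\bs y=\bs\Phi\bs x+\bs n$, where
$\bs\Phi\in\Rbb^{M\times N}$ and $\|\bs n\|_1\leq\epsilon$, and is estimated by
\begin{equation}
\bs x^*\in\argmin_{\bs u\in\Rbb^N}\|\bs u\|_1\quad{\rm s.t.}\quad
\|\bs y-\bs\Phi\bs u\|_1\leq\epsilon.\tag{BPDN-$\ell_1$}
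\end{equation}
Jacques \cite{J} assumes that, for some $\nu>0$ and
$\delta_{2K},\delta_{3K}\in(0,1)$, all orthogonal $\bs u\in\Sigma_{2K}$ and
$\bs v\in\Sigma_K$ satisfy
\begin{align}
\big|\tinv M\|\bs\Phi\bs u\|_1-\nu\|\bs u\|\big|&\leq\delta_{2K}\|\bs u\|,
\label{eq:norm}\\
\big|\tinv M\scp{\sign(\bs\Phi\bs u)}{\bs\Phi\bs v}\big|&\leq\delta_{3K}\|\bs v\|.
\label{eq:orth}
\end{align}
For $\delta_{2K}+\delta_{3K}\leq\nu-\frac12$, he obtains
\begin{equation}\label{eq:J}
\|\bs x^*-\bs x\|\leq 8\,\epsilon/M+12\,e_K(\bs x)
\end{equation}
by adapting the RIP argument of Cand\`es \cite{C}.

Without noise, such a guarantee depends only on $\ker\bs\Phi$. If a decoder has
error at most $A\,e_K(\bs x)$ for all $\bs x$, then applying it to the null
space gives
\begin{equation}\label{eq:nsp}
\|\bs h\|\leq A\,e_K(\bs h)\qquad\text{for all }\bs h\in\ker\bs\Phi.
\end{equation}
This property characterizes instance optimality, up to a change of constant and
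a doubling of the order \cite{CDD}. The RIP and the conditions
\eqref{eq:norm}--\eqref{eq:orth} do not depend only on the null space. To
compare them, one should therefore be free to replace $\bs\Phi$ by
$\bs B\bs\Phi$, for any \emph{preconditioner} $\bs B$.

With this freedom, the RIP implies \eqref{eq:norm}--\eqref{eq:orth}: if
$\bs\Phi$ has a small RIP constant of order $3K$, a tall enough Gaussian $\bs B$
will do, by \cite[Prop.~4.3]{PV}. These conditions imply \eqref{eq:nsp} in turn.
We ask whether either step can be reversed. \emph{Do
\eqref{eq:norm}--\eqref{eq:orth} certify any null space that the RIP does not?
Do they certify every instance optimal one?} To make this quantitative, let
$$
\kappa_q(\bs\Phi,k)\ =\ \inf_{\bs B}\
\frac{\max_{\bs u\in\Sigma_k^*}\|\bs B\bs\Phi\bs u\|_q}
{\min_{\bs u\in\Sigma_k^*}\|\bs B\bs\Phi\bs u\|_q},
$$
where $\bs B$ may have any number of rows and a ratio with zero denominator is
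infinite. If some $\bs B\bs\Phi$ has RIP constant $\delta$ at order $k$, then
$\kappa_2(\bs\Phi,k)^2\leq\frac{1+\delta}{1-\delta}$. If some $\bs B\bs\Phi$
meets the hypotheses of \cite{J}, then $\kappa_1(\bs\Phi,2K)\leq5$.

We show that \eqref{eq:nsp} forces $\kappa_1\leq\kappa_2\leq1+A\Lambda_k$. We
then show that $\kappa_2$ can be of this order under
\eqref{eq:norm}--\eqref{eq:orth}, and that $\kappa_1$ can be of this order under
\eqref{eq:J}. For instance, with $N=K^3$ and $M$ of order $K\log K$, both gaps
are of order $\sqrt M$ at $k=K$.

The closest earlier work is by Cahill, Chen and Wang \cite{CCW}. They construct
a matrix with the $\ell_1$ null space property whose null space is not that of
an RIP matrix, by showing that it violates an error bound that the RIP would
imply. Our matrices obey the $\ell_2-\ell_1$ error bound, so the obstruction has
to be a different one. Recovery guarantees for random matrices that do not
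themselves have a restricted isometry property appear in \cite{F,CM,DLR}. To our
knowledge, the size of the gap after optimal preconditioning had not been
determined, and the question had not been raised for an $\ell_1$ fidelity.

\section{Preconditioning instance optimal matrices}

We begin with the bounds that hold for every matrix.

\begin{theorem}\label{thm:upper}
Let $\bs\Phi\in\Rbb^{M\times N}$ satisfy \eqref{eq:nsp} with $A>0$. Let
$1\leq k\leq K$ and $\tau=A\sqrt{k/K}$. Then
\begin{equation}\label{eq:up1}
\kappa_1(\bs\Phi,k)\ \leq\ \kappa_2(\bs\Phi,k)\ \leq\ 1+A\Lambda_k,
\end{equation}
and, if $5\tau^{2/3}<1$,
\begin{equation}\label{eq:up2}
\kappa_2(\bs\Phi,k)\ \leq\ \frac{2+\nu_0A\Lambda_k}{1-5\tau^{2/3}}.
\end{equation}
Moreover, there is a matrix $\bs B$, depending only on $\bs\Phi$, such that the
columns of $\bs B\bs\Phi$ have norm at most $1$ and
\begin{equation}\label{eq:up3}
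\|\bs h\|\ \leq\ \big(1+A\sqrt{M/K}\big)\|\bs B\bs\Phi\bs h\|+A\,e_K(\bs h)
\qquad\text{for all }\bs h\in\Rbb^N.
\end{equation}
\end{theorem}

The first two bounds rest on a dual description of $\kappa_2$. It is the
separation argument used in \cite{LLR} for Euclidean embeddings of finite
metrics.

\begin{lemma}\label{lem:dual}
Let $\kappa$ be finite with $1\leq\kappa\leq\kappa_2(\bs\Phi,k)$. There are
finitely supported random vectors $\bs u,\bs v$ in $\Sigma_k^*$ such that
$\bs U=\E\,\bs u\bs u^*$ and $\bs V=\E\,\bs v\bs v^*$ satisfy
$\kappa^2\,\bs\Phi\bs U\bs\Phi^*\preceq\bs\Phi\bs V\bs\Phi^*$.
\end{lemma}

\begin{proof}
Let $\bs U$ and $\bs V$ range over the convex hull of
$\{\bs u\bs u^*:\bs u\in\Sigma_k^*\}$. The matrices
$\bs\Phi(\bs V-\kappa^2\bs U)\bs\Phi^*$ form a compact convex set. If this set
missed the positive semidefinite cone, some positive semidefinite matrix
$\bs B^*\bs B$ would have a negative trace inner product with all its elements.
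We would then have $\|\bs B\bs\Phi\bs v\|<\kappa\|\bs B\bs\Phi\bs u\|$ for all
$\bs u,\bs v\in\Sigma_k^*$. By compactness, this gives
$\kappa_2(\bs\Phi,k)<\kappa$, a contradiction.
\end{proof}

We also use the following consequence of \eqref{eq:nsp}, applied to
$\bs h-\bs w$:
\begin{equation}\label{eq:basic}
\bs\Phi\bs w=\bs\Phi\bs h\quad\Longrightarrow\quad
\|\bs h\|\leq\|\bs w\|+\tfrac{A}{\sqrt K}\|\bs w\|_1+A\,e_K(\bs h).
\end{equation}

\paragraph*{Remarks on $\Lambda_k$:} Two simpler bounds follow from
\eqref{eq:basic} by classical means. Orthonormalizing the rows gives
$\kappa_2\leq1+A\sqrt{N/K}$. Next, $\bs\Phi$ has distortion at most $1+A$ on
$\Sigma_K$ for the quotient norm
$\bs y\mapsto\min\{\|\bs w\|+A\|\bs w\|_1/\sqrt K:\bs\Phi\bs w=\bs y\}$. Hence
$\kappa_\infty\leq1+A$, and John's theorem \cite{B} gives
$\kappa_2\leq(1+A)\sqrt M$. Theorem~\ref{thm:upper} replaces this by
$1+\tau\sqrt M$. For fixed $A$ and $M=O(K\log(eN/K))$, the distortion at order
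$k$ is thus $O(\sqrt{k\log(eN/K)})$. In the same regime, \eqref{eq:up3} gives the
lower half of the RIP at the full order $K$, with bounded columns, at the price
of a factor $O(\sqrt{\log(eN/K)})$. The preconditioner in \eqref{eq:up3} comes
from the minimal ellipsoid containing the columns and their opposites, as in the
construction of volumetric spanners \cite{HK}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A finite-dimensional Euclidean space embeds linearly in some $\ell_1^{M'}$ with
distortion arbitrarily close to $1$. Therefore $\kappa_1\leq\kappa_2$.

Take $\kappa,\bs u,\bs v,\bs U,\bs V$ as in Lemma~\ref{lem:dual}. It suffices to
prove \eqref{eq:up1} and \eqref{eq:up2} with $\kappa$ in place of $\kappa_2$. Set
$$
\bs Q=\bs\Phi\bs V\bs\Phi^*,\qquad
\bs P=\bs V\bs\Phi^*\bs Q^\dagger\bs\Phi,\qquad
\bs R=\bs V\bs\Phi^*\bs Q^\dagger\bs\Phi\bs V.
$$
By the lemma, $\bs\Phi$ maps the range of $\bs U$ into the range of $\bs Q$. So
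$\bs\Phi\bs P\bs z=\bs\Phi\bs z$ for every $\bs z$ in the range of $\bs U$, which
is the span of the values of $\bs u$. Since
$\bs V^{1/2}\bs\Phi^*\bs Q^\dagger\bs\Phi\bs V^{1/2}$ is an orthogonal projection,
the lemma also gives
\begin{equation}\label{eq:order}
\kappa^2\bs P\bs U\bs P^*\preceq\bs R\preceq\bs V,\qquad\tr\bs V=1.
\end{equation}
Let $\bs b=(\bs Q^\dagger)^{1/2}\bs\Phi\bs v$. Then
$\E\|\bs b\|^2={\rm rank}\,\bs Q\leq M$ and $R_{jj}=\|\E\,v_j\bs b\|^2$, so that
$$
\textstyle\sum_j\sqrt{R_{jj}}\leq\E\,\|\bs v\|_1\|\bs b\|\leq\sqrt{kM}.
$$
The same sum is at most $\sqrt{N\tr\bs R}\leq\sqrt N$. Hence
\begin{equation}\label{eq:diag}
\textstyle\sum_j\sqrt{R_{jj}}\leq\sqrt K\,\Lambda_k.
\end{equation}
By \eqref{eq:order} and \eqref{eq:diag}, $\E\|\bs P\bs u\|\leq1/\kappa$ and
$\E\|\bs P\bs u\|_1\leq\sqrt K\Lambda_k/\kappa$. Apply \eqref{eq:basic} with
$\bs h=\bs u$ and $\bs w=\bs P\bs u$, and take expectations. As $e_K(\bs u)=0$,
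we get $1\leq(1+A\Lambda_k)/\kappa$. This is \eqref{eq:up1}.

For \eqref{eq:up2}, we first show that $\bs U$ has no large eigenvalue. Let
$\sigma^2\in(0,1]$ be its largest one, with unit eigenvector $\bs a$, and put
$\bs f=\sigma\bs a=\sigma^{-1}\E\,\scp{\bs u}{\bs a}\bs u$. Then
$\|\bs f\|_1\leq\sqrt k$ and $\bs f\bs f^*\preceq\bs U$. From \eqref{eq:order} we
get $\|\bs P\bs f\|\leq1/\kappa$. We also get
$\scp{\bs s}{\bs P\bs f}^2\leq\E\scp{\bs s}{\bs v}^2\leq k$ for every
$\bs s\in\{\pm1\}^N$, that is, $\|\bs P\bs f\|_1\leq\sqrt k$. Thus
\eqref{eq:basic} with $\bs h=\bs f$ and $\bs w=\bs P\bs f$ yields
\begin{equation}\label{eq:sigma}
\tr\bs U^2\leq\sigma^2\leq\sigma\leq1/\kappa+2\tau.
\end{equation}

Now let $\bs z=m^{-1/2}\sum_{i=1}^m\gamma_i\bs u_i$, where the $\bs u_i$ are
copies of $\bs u$, the $\gamma_i$ are $\cl N(0,1)$, and all are independent.
Given the $\bs u_i$, the vector $\bs z$ is centered normal with covariance
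$\widehat{\bs U}=\frac1m\sum_i\bs u_i\bs u_i^*$, which has trace $1$. So
$\E\|\bs z\|^2=1$ and
$$
\E(\|\bs z\|^2-1)^2=2\,\E\tr\widehat{\bs U}^2\leq2/m+2\tr\bs U^2.
$$
Since $\sqrt t\geq1+\frac12(t-1)-\frac12(t-1)^2$ for $t\geq0$, it follows from
\eqref{eq:sigma} that
$$
\E\|\bs z\|\geq1-1/m-1/\kappa-2\tau.
$$
On the other hand, $\E\|\bs P\bs z\|\leq1/\kappa$ and
$\E\|\bs z\|_1\leq\sqrt{mk}$. By Jensen's inequality,
$$
\E|(\bs P\bs z)_j|=\nu_0\,\E\,(\bs P\widehat{\bs U}\bs P^*)_{jj}^{1/2}
\leq\nu_0\sqrt{R_{jj}}/\kappa.
$$
Apply \eqref{eq:basic} with $\bs h=\bs z$ and $\bs w=\bs P\bs z$, take
expectations and use \eqref{eq:diag}:
$$
1-1/m-2\tau-\tau\sqrt m\ \leq\ (2+\nu_0A\Lambda_k)/\kappa.
$$
For $m=\lceil\tau^{-2/3}\rceil$, the left-hand side is at least $1-5\tau^{2/3}$.
This is \eqref{eq:up2}.

For \eqref{eq:up3}, we may assume that $\bs\Phi$ has rank $M$, by working in its
range. Denote its columns by $\bs\varphi_j$. The Kiefer--Wolfowitz theorem
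\cite{KW} provides a probability vector $(p_j)$ such that
$\bs Q_0=\sum_jp_j\bs\varphi_j\bs\varphi_j^*$ is invertible and
$\bs\varphi_j^*\bs Q_0^{-1}\bs\varphi_j\leq M$ for all $j$, with equality when
$p_j>0$. Since $p_j\bs\varphi_j\bs\varphi_j^*\preceq\bs Q_0$, we have
$p_j\leq1/M$. Take $\bs B=(M\bs Q_0)^{-1/2}$, so that
$\|\bs B\bs\varphi_j\|\leq1$. Given $\bs h$, put
$t_j=\bs\varphi_j^*\bs Q_0^{-1}\bs\Phi\bs h$ and $w_j=p_jt_j$. Then
$\bs\Phi\bs w=\bs\Phi\bs h$ and $\sum_jp_jt_j^2=M\|\bs B\bs\Phi\bs h\|^2$. Hence
$\|\bs w\|\leq\|\bs B\bs\Phi\bs h\|$ and
$\|\bs w\|_1\leq\sqrt M\|\bs B\bs\Phi\bs h\|$, and \eqref{eq:basic} gives
\eqref{eq:up3}.
\end{proof}

\section{Matrices attaining the bounds}

The next two theorems answer our two questions. In both, $K\geq2$,
$\eta\in(0,1]$ and
\begin{equation}\label{eq:range}
C(\eta\delta)^{-2}K\log(eN/K)\ \leq\ M\ \leq\ \eta^2N/C,
\end{equation}
where $C$ is large enough. For fixed $\eta$ and $\delta$, this range starts at
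the usual number of compressive measurements.

\begin{theorem}\label{thm:rip}
Let $0<\delta\leq1/14$ and assume \eqref{eq:range}. There is a matrix
$\bs\Phi\in\Rbb^{M\times N}$ with the following properties.
\begin{enumerate}
\item[(i)] It satisfies \eqref{eq:norm}--\eqref{eq:orth} with $\nu=\nu_0$ and
$\delta_{2K}=\delta_{3K}=2\delta$, so that
$\delta_{2K}+\delta_{3K}\leq\nu-\frac12$. It also satisfies \eqref{eq:nsp} with
$A=(1+\eta)\delta/\nu_0$.
\item[(ii)] For all $2\leq k\leq K$, we have
$\kappa_2(\bs\Phi,k)\geq(1-\eta)\,\delta\Lambda_k$.
\item[(iii)] For all $2\leq k\leq K$ and all diagonal $\bs D$, we have
$\kappa_2(\bs\Phi\bs D,k)\geq c\,\delta\Lambda_k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nec}
Let $0<\delta\leq1/360$ and assume \eqref{eq:range} with $\eta=1$. There is a
matrix $\bs\Phi\in\Rbb^{M\times N}$ for which every solution of BPDN-$\ell_1$
obeys
$$
\|\bs x^*-\bs x\|\leq8\,\epsilon/M+288\,\delta\,e_K(\bs x),
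$$
and hence \eqref{eq:J}, while $\kappa_1(\bs\Phi\bs D,k)\geq c\,\delta\Lambda_k$
for all $2\leq k\leq K$ and all diagonal $\bs D$.
\end{theorem}

In particular, let $A\leq1/14$ and $2\leq k\leq K$. Suppose that $A^2k/K\to0$,
$M/N\to0$ and $A^2M/(K\log(eN/K))\to\infty$. Combine \eqref{eq:up2} with
Theorem~\ref{thm:rip}, taking $\delta=\nu_0A/(1+\eta)$ and letting $\eta\to0$
slowly. This gives
$$
\sup\big\{\kappa_2(\bs\Phi,k):\bs\Phi\in\Rbb^{M\times N}\text{ satisfies
\eqref{eq:nsp}}\big\}
\ =\ \Big(\sqrt{\tfrac2\pi}+o(1)\Big)\,A\,\sqrt{\tfrac{\min(kM,N)}{K}}.
$$
The same asymptotics hold when the supremum is restricted to matrices that meet
the hypotheses of \cite{J}.

Both theorems come from one construction. Let $\bs\Psi\in\Rbb^{M\times L}$ have
rank $M$ and unit columns $\bs\psi_r$, with $L\in\{M,2M\}$. Split $[N]$ into
blocks $T_1,\dots,T_L$, each of size at least $\lfloor N/L\rfloor$, and define
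$\bs S\in\Rbb^{L\times N}$ by $(\bs S\bs h)_r=\sum_{j\in T_r}h_j$. For a Gaussian
$\bs G\in\Rbb^{M\times N}$ with columns $\bs g_j$, set
\begin{equation}\label{eq:constr}
\bs\Phi=\bs G+\lambda\bs\Psi\bs S,\qquad\lambda=\delta M/\sqrt K.
\end{equation}
Thus $\bs\Phi\bs e_j=\bs g_j+\lambda\bs\psi_r$ for $j\in T_r$. For $\bs\Psi=\Id$,
this is a Gaussian matrix with one corrupted entry in each column.

Our next lemma gathers known facts about $\bs G$. Its last estimate is the
sign-product property of \cite{PV}, at the rate obtained by Bilyk and Lacey
\cite{BL}. We write $\|\bs h\|_{(K)}=\|\bs h\|+\|\bs h\|_1/\sqrt K$.

\begin{lemma}\label{lem:gauss}
Let $H=K\log(eN/K)$, assume $2H\leq M\leq N$, and put $\xi=C_0\sqrt{H/M}$. Let
$\|\cdot\|_\circ\leq\|\cdot\|_1$ be a norm on $\Rbb^M$, and let
$\nu_\circ=\E\|\bs g_1\|_\circ/M$. With probability at least $0.9$,
\begin{align}
\big|\tinv M\|\bs G\bs h\|_\circ-\nu_\circ\|\bs h\|\big|&\leq\xi\|\bs h\|_{(K)},
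\label{eq:g1}\\
\tinv M\|(\bs G\bs h)_J\|_1&\leq\xi\|\bs h\|_{(K)},\label{eq:g2}\\
\big|\tinv M\scp{\sign(\bs G\bs u)}{\bs G\bs v}\big|&\leq\xi\|\bs v\|,
\label{eq:g3}
\end{align}
for all $\bs h\in\Rbb^N$, all $J\subset[M]$ with $\#J\leq2K$, and all orthogonal
$\bs u\in\Sigma_{2K}$, $\bs v\in\Sigma_K$.
\end{lemma}

\begin{proof}
For a norm $f\leq b\|\cdot\|$ on $\Rbb^M$ and a bounded set
$\cl T\subset\Rbb^N$, the deviation inequality \cite[Thm.~11.1.5]{V} states that
$$
\E\sup_{\bs h\in\cl T}|f(\bs G\bs h)-\E f(\bs G\bs h)|
\leq C_1b\;\E\sup_{\bs h\in\cl T}|\scp{\bs g}{\bs h}|,
$$
where $\bs g\in\Rbb^N$ is Gaussian. The unit ball $\cl T$ of $\|\cdot\|_{(K)}$
lies in $2\,{\rm conv}\,\Sigma_K^*$, so the last expectation is $O(\sqrt H)$
\cite[Lemma~2.3]{PV}. Take $b=\sqrt M$, first with $f=\|\cdot\|_\circ$ and then
with $f(\bs y)=\max_{\#J\leq2K}\|\bs y_J\|_1$. In the second case,
$\E f(\bs G\bs h)\leq\sqrt{2KM}\|\bs h\|$. Thus the suprema over $\cl T$ of the
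left-hand sides of \eqref{eq:g1} and \eqref{eq:g2} have expectation
$O(\sqrt{H/M})$. The choice $f=\|\cdot\|$ and $b=1$ gives
$\E\max_{\bs v\in\Sigma_K^*}\|\bs G\bs v\|=O(\sqrt M)$.

In \eqref{eq:g3}, the $M$ summands are independent and centered. By
symmetrization with independent random signs $s_i$, the expected supremum for
$\|\bs v\|=1$ is at most
$$
\tfrac2M\,\E\sup_{\bs u\in\Sigma_{2K},\,\bs v\in\Sigma_K^*}
\big|\textstyle\sum_is_i\sign((\bs G\bs u)_i)(\bs G\bs v)_i\big|.
$$
Fix $\bs G$. By Sauer's lemma, $\sign(\bs G\bs u)$ takes at most
$\binom N{2K}(\frac{eM}{2K})^{2K}$ values. At the cost of a factor $2$, we can
restrict $\bs v$ to a net of at most $\binom NK5^K$ points. As $M\leq N$, this
leaves $e^{O(H)}$ Rademacher sums. Their expected maximum is
$O(\sqrt H)\max_{\bs v\in\Sigma_K^*}\|\bs G\bs v\|$, so the expected supremum is
again $O(\sqrt{H/M})$. Markov's inequality concludes.
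\end{proof}

The obstruction to preconditioning is an averaging argument that compares the
$\bs\psi_r$ with the $\bs g_j$. A comparison of this kind, between canonical and
Walsh vectors, is used in \cite{LMN} to rule out linear dimension reduction in
$\ell_p$.

\begin{lemma}\label{lem:avg}
Let $N\geq8M$ and $1\leq q<\infty$. Suppose that, for all $\bs y\in\Rbb^M$,
$$
L^{-1/q}\|\bs\Psi^*\bs y\|_q\geq\alpha\|\bs y\|/\sqrt M,\qquad
N^{-1/q}\|\bs G^*\bs y\|_q\leq\beta\|\bs y\|,
$$
and that $\rho=\frac\alpha\beta\,\delta\sqrt{M/K}\geq8$. Then the matrix
\eqref{eq:constr} satisfies
$\kappa_q(\bs\Phi\bs D,k)\geq\frac{\alpha}{46\beta}\,\delta\Lambda_k$ for all
$k\geq2$ and all diagonal $\bs D$.
\end{lemma}

\begin{proof}
We may assume that $\bs B\neq0$ and that the diagonal entries $d_j$ of $\bs D$
are nonzero. Let $m_r$ be the mean of $\|\bs B\bs g_j\|_q$ over $j\in T_r$. Apply
the hypotheses to each row of $\bs B$ and sum the $q$-th powers. Since
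$\#T_r\geq N/(2L)$, we get
$$
\tinv L\sum_r\|\lambda\bs B\bs\psi_r\|_q^q
\ \geq\ \tfrac{\rho^q}{N}\sum_j\|\bs B\bs g_j\|_q^q
\ \geq\ \tinv L\sum_r(\rho\,m_r/2)^q.
$$
The left-hand side is positive. So for some $r$, the number
$\|\lambda\bs B\bs\psi_r\|_q$ is positive and at least $\rho\,m_r/2$. Rescale
$\bs B$ so that it equals $1$. Then $m_r\leq2/\rho$, and at least half of the
indices $j\in T_r$ satisfy $\|\bs B\bs g_j\|_q\leq4/\rho\leq1/2$.

Choose a set $I$ of $\ell=\min(k,\lceil\#T_r/2\rceil)\geq2$ such indices. Let
$d=|d_i|$ be the smallest of the $|d_j|$ with $j\in I$, and pick $i'\in I$ with
$i'\neq i$. The $k$-sparse vectors $\bs v=\sum_{j\in I}\bs e_j/d_j$ and
$\bs u=\bs e_i/d_i-\bs e_{i'}/d_{i'}$ satisfy
$$
\|\bs v\|\leq\sqrt\ell/d,\quad\|\bs B\bs\Phi\bs D\bs v\|_q\geq\ell/2,\qquad
\|\bs u\|\geq1/d,\quad\|\bs B\bs\Phi\bs D\bs u\|_q\leq8/\rho.
$$
The distortion is therefore at least $\rho\sqrt\ell/16$. It remains to use
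$\ell\geq\min(k,N/(8M))$ and $16\sqrt8<46$.
\end{proof}

\paragraph*{Remarks on $k$ and $q$:} Take $k=2$ in Theorem~\ref{thm:rip}(iii),
and let $\bs D$ normalize the columns of $\bs B\bs\Phi$. Their coherence is then
at least $1-K/(c^2\delta^2M)=1-O(1/\log(eN/K))$. So for $N\gg K$, two columns are
nearly parallel in every Euclidean structure on the measurements, although
\eqref{eq:norm}--\eqref{eq:orth} hold at order $K$. Likewise,
Theorem~\ref{thm:rip}(ii) with $k=2$ shows that the order of the factor
$A\sqrt{M/K}$ in \eqref{eq:up3} is optimal.

Lemma~\ref{lem:avg} also covers the $\ell_q$ isometry properties of \cite{JHF}.
Fix $q>2$ and suppose that $N\geq M^{q/2}$. Both choices of $\bs\Psi$ below are
unions of orthonormal bases, so $\alpha=1$ is admissible. The Chevet--Gordon
inequality gives $\E\|\bs G^*\|_{2\to q}\leq\sqrt M+\sqrt q\,N^{1/q}$, so
$\beta=20\sqrt q$ is admissible with probability at least $0.9$. Finally,
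$\rho\geq8$ follows from \eqref{eq:range} and $\log(eN/K)\geq q/2$. Adding this
event to those used below gives
$\kappa_q(\bs\Phi\bs D,k)\geq c\,\delta\Lambda_k/\sqrt q$ in both theorems. We do
not know the exact leading constant for $q\neq2$, nor for $q=2$ when $\tau$ stays
away from zero.

\begin{proof}[Proof of Theorem \ref{thm:rip}]
Take $\bs\Psi=\Id$ in \eqref{eq:constr}, and $\|\cdot\|_\circ=\|\cdot\|_1$ in
Lemma~\ref{lem:gauss}. Then $\nu_\circ=\nu_0$, and \eqref{eq:range} gives
$\xi\leq\eta\delta/6$.

For $\ell\leq\min(K,\lfloor N/M\rfloor)$, let $\bs X_\ell\in\Rbb^{N\times M}$ have
as its $r$-th column the normalized indicator of the first $\ell$ elements of
$T_r$. Let $\bs Y\in\Rbb^{N\times N'}$ have columns $(\bs e_j-\bs e_{j'})/\sqrt2$,
for a maximal family of disjoint pairs $\{j,j'\}$ that each lie in one block.
Then $N'\geq N/4$. These matrices have orthonormal columns, so
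$\bs G\bs X_\ell$ and $\bs G\bs Y$ are Gaussian. An $m\times m'$ Gaussian matrix
has norm larger than $\sqrt m+\sqrt{m'}+t$ with probability at most
$e^{-t^2/2}$. Hence, with probability at least $0.9-(K+2)e^{-M/2}>0.8$, the
estimates \eqref{eq:g1}--\eqref{eq:g3} hold together with
$$
\|\bs G\|\leq3\sqrt N,\qquad\|\bs G\bs Y\|\leq\sqrt{N'}+2\sqrt M,\qquad
\|\bs G\bs X_\ell\|\leq3\sqrt M\ \text{ for all }\ell.
$$
We fix such a $\bs G$.

(i) For every $\bs h$, we have
$\frac\lambda M\|\bs S\bs h\|_1\leq\delta\|\bs h\|_1/\sqrt K$. By \eqref{eq:g1},
the left-hand side of \eqref{eq:norm} is thus at most
$(\sqrt2\,\delta+3\xi)\|\bs u\|\leq2\delta\|\bs u\|$.

For $\bs u\in\Sigma_{2K}$, the vectors $\sign(\bs\Phi\bs u)$ and
$\sign(\bs G\bs u)$ agree outside the support $J$ of $\bs S\bs u$, and
$\#J\leq2K$. By \eqref{eq:g2} and \eqref{eq:g3}, the left-hand side of
\eqref{eq:orth} is at most
$$
\tinv M|\scp{\sign(\bs G\bs u)}{\bs G\bs v}|+\tfrac2M\|(\bs G\bs v)_J\|_1
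+\tfrac\lambda M\|\bs S\bs v\|_1\leq(5\xi+\delta)\|\bs v\|\leq2\delta\|\bs v\|.
$$

Now let $\bs h\in\ker\bs\Phi$, and let $J$ be the support of $\bs S\bs h_K$.
Outside $J$, the vector $\bs G\bs h$ equals $-\lambda\bs S(\bs h-\bs h_K)$. So
\eqref{eq:g1} and \eqref{eq:g2} give
$\nu_0\|\bs h\|\leq2\xi\|\bs h\|_{(K)}+\delta\,e_K(\bs h)$. Since
$\|\bs h\|_{(K)}\leq2\|\bs h\|+e_K(\bs h)$, we obtain \eqref{eq:nsp} with constant
$(\delta+2\xi)/(\nu_0-4\xi)\leq(1+\eta)\delta/\nu_0$.

(ii) Let $\ell=\min(k,\lfloor N/M\rfloor)$ and $\bs B\neq0$. We have
$\bs\Phi\bs X_\ell=\lambda\sqrt\ell\,\Id+\bs G\bs X_\ell$ and
$\bs\Phi\bs Y=\bs G\bs Y$. Averaging over the columns of $\bs X_\ell$ and of
$\bs Y$, which lie in $\Sigma_k^*$, we find
\begin{align*}
\max_{\bs u\in\Sigma_k^*}\|\bs B\bs\Phi\bs u\|
&\geq\|\bs B\bs\Phi\bs X_\ell\|_{\rm HS}/\sqrt M
\geq\big(\delta\sqrt{\ell M/K}-3\big)\|\bs B\|_{\rm HS},\\
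\min_{\bs u\in\Sigma_k^*}\|\bs B\bs\Phi\bs u\|
&\leq\|\bs B\bs\Phi\bs Y\|_{\rm HS}/\sqrt{N'}
\leq\big(1+4\sqrt{M/N}\big)\|\bs B\|_{\rm HS}.
\end{align*}
Here $\sqrt{\ell M/K}\geq(1-M/N)\Lambda_k$. Moreover, \eqref{eq:range} gives
$M/N\leq\eta^2/C$ and $\delta\Lambda_k\geq\sqrt C/\eta$. The ratio is therefore
at least $(1-8\eta/\sqrt C)\,\delta\Lambda_k\geq(1-\eta)\,\delta\Lambda_k$.

(iii) Apply Lemma~\ref{lem:avg} with $q=2$, $\alpha=1$ and $\beta=3$, for which
$\rho\geq\sqrt C/3\geq8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
By Kashin's theorem, in the form given in \cite[Lecture~4]{B}, there is an
orthogonal $\bs O\in\Rbb^{M\times M}$ such that
$\max(\|\bs y\|_1,\|\bs O^*\bs y\|_1)\geq\sqrt M\|\bs y\|/32$ for all $\bs y$.
Take $\bs\Psi=(\Id,\bs O)$ in \eqref{eq:constr}, and set
$$
\|\bs y\|_\circ=\min\{\|\bs a\|_1:\bs\Psi\bs a=\bs y\}\ \leq\ \|\bs y\|_1.
$$
This minimum is attained on linearly independent columns. The unit ball of
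$\|\cdot\|_\circ$ is thus a union of at most $\binom{2M}M$ cross-polytopes, each
of volume at most $2^M/M!$. Its volume is at most $(8e/M)^M$. Bounding the
Gaussian density by $(2\pi)^{-M/2}$, we get
$$
\mathbb P\big(\|\bs g_1\|_\circ\leq M/18\big)
\leq\big(\tfrac{8e}{18\sqrt{2\pi}}\big)^M\leq\tfrac12,
$$
so that $\nu_\circ\geq1/36$.

By \eqref{eq:range}, $\xi\leq\delta$. Fix a matrix $\bs G$ that satisfies
\eqref{eq:g1} and $\|\bs G\|\leq3\sqrt N$; this has probability larger than
$0.8$. Lemma~\ref{lem:avg} applies with $q=1$, $\alpha=1/64$ and $\beta=3$, since
$\rho\geq\sqrt C/192\geq8$. It gives the lower bound on $\kappa_1$.

It remains to analyze the solver. Since
$\|\bs\Psi\bs S\bs h\|_\circ\leq\|\bs h\|_1$, the estimate \eqref{eq:g1} gives, for
all $\bs h$,
$$
\tinv M\|\bs\Phi\bs h\|_1\geq\tinv M\|\bs\Phi\bs h\|_\circ
\geq(\tfrac1{36}-\delta)\|\bs h\|-2\delta\|\bs h\|_1/\sqrt K.
$$
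We take $18\bs\Phi$ as the sensing matrix, which leaves $\kappa_1$ unchanged, and
put $\bs h=\bs x^*-\bs x$. Both $\bs x$ and $\bs x^*$ are feasible, so
$\|\bs\Phi\bs h\|_1\leq\epsilon/9$. Let $T$ be the support of $\bs x_K$. From
$\|\bs x^*\|_1\leq\|\bs x\|_1$ we get
$\|\bs h_{T^c}\|_1\leq\|\bs h_T\|_1+2\|\bs x-\bs x_K\|_1$, as in \cite{C}. Hence
$\|\bs h\|_1/\sqrt K\leq2\|\bs h\|+2e_K(\bs x)$, and
$$
(\tfrac1{36}-5\delta)\|\bs h\|\leq\frac{\epsilon}{9M}+4\delta\,e_K(\bs x).
$$
For $\delta\leq1/360$, the coefficient on the left is at least $1/72$, which
gives the stated bound.
\end{proof}

\end{document}
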